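\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\U}{\mathrm U}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\pieq}{\pi_{\mathrm{eq}}}

\title{Equilibrium Transports in Quadratic-Form Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
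\maketitle

\begin{abstract}
We solve the quadratic-form optimal transport (QOT) problem with cost $k(x,x')l(y,y')$, for arbitrary marginals of finite energy, when $k$ and $l$ are both distance kernels or both similarity kernels and satisfy Frostman's maximum principle. Each marginal splits canonically into equilibrium layers, and the unique minimizer pairs these layers in reverse order. The maximum principle is necessary for a solution of this form. The result covers all products of continuous concave increasing functions of distances on the line, with no symmetry assumption, as well as products of Coulomb kernels in higher dimensions. The diamond transport is the special case $|x-x'||y-y'|$. For the cost $|(x-x')(y-y')|^q$ and any marginals with densities and finite $q$-th moments, we establish a phase transition: the minimizer is absolutely continuous if $q<1$, and every minimizer is singular if $q\ge1$.

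\smallskip
\noindent\textbf{MSC classification 2020}: 49Q22; 31C15; 62H05
\end{abstract}

\section{Introduction}

Suppose that two probability measures are written as mixtures $\mu=\int_0^1\omega_t\,\dd t$ and $\nu=\int_0^1\eta_t\,\dd t$, where $\omega_t$ and $\eta_t$ are equilibrium measures of sets that shrink as $t$ grows. We call
\begin{equation}\label{eq:pieq}
 \pieq=\int_0^1\omega_t\otimes\eta_{1-t}\,\dd t
\end{equation}
their \emph{equilibrium transport}. An equilibrium measure of a set is a probability measure on it whose potential, for a given kernel, is constant there. For the kernel $|x-x'|$, the equilibrium measure of an interval puts mass $1/2$ on each endpoint, and \eqref{eq:pieq} is the diamond transport of Wang and Zhang \cite{WZ1,WZ2}. Other kernels give very different couplings; see Figure~\ref{fig}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.5]
\draw (-1,-1) rectangle (1,1);
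\draw[very thick] (1,0)--(0,1)--(-1,0)--(0,-1)--cycle;
\node at (0,-1.3) {\small $|x-x'|\,|y-y'|$};
\begin{scope}[xshift=3cm]
\fill[gray!40] (0,0) circle (1);
\draw (-1,-1) rectangle (1,1);
\node at (0,-1.3) {\small $|x-x'|^{1/2}|y-y'|^{1/2}$};
\end{scope}
\begin{scope}[xshift=6cm]
\fill[gray!40]
 plot[domain=-1:1,samples=81] (\x,{1-abs(\x)*exp(-3*(1-abs(\x)))}) --
 plot[domain=1:-1,samples=81] (\x,{-1+abs(\x)*exp(-3*(1-abs(\x)))}) -- cycle;
\draw (-1,-1) rectangle (1,1);
\node at (0,-1.3) {\small $(1-e^{-3|x-x'|})\,|y-y'|$};
\end{scope}
\end{tikzpicture}
\caption{Supports of the minimizers for three costs, with both marginals equal to $\U[-1,1]$.}
\label{fig}
\end{figure}

Let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. Quadratic-form optimal transport (QOT), introduced in \cite{WZ1}, asks to
\[
 \text{minimize}\quad \Q_c(\pi):=\iint c(x,y,x',y')\,\dd\pi(x,y)\,\dd\pi(x',y')
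 \quad\text{over }\pi\in\Pi(\mu,\nu).
\]
We study product costs $c=k(x,x')l(y,y')$. These are the costs of the Koopmans--Beckmann quadratic assignment problem. They also form the coupling-dependent part of the quadratic Gromov--Wasserstein distortion \cite{Memoli} and of the inequality minimization problem in \cite{WZ1}.

The diamond transport minimizes the cost $|x-x'||y-y'|$ for general marginals \cite[Theorem~11]{WZ1}. It also minimizes a class of costs $\psi_1(|x-x'|)\psi_2(|y-y'|)$ with convex $\psi_i$, if both marginals are symmetric \cite[Theorem~3]{WZ2}. This leaves unexplained why one cost needs no symmetry, and whether it is an isolated case. We show that the reason is the maximum principle of potential theory, which leads to a general solution formula. Our contributions are as follows.

\begin{itemize}
\item Under the maximum principle, every probability measure of finite energy has a unique decomposition into equilibrium layers (Theorem~\ref{thm:layers}). It depends on one marginal and one kernel only, and it plays the role that the quantile function plays in classical transport on the line.

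\item The equilibrium transport is the unique minimizer of the product cost, and the minimum has a closed form (Theorem~\ref{thm:main}). Conversely, a formula of the type \eqref{eq:pieq} forces the maximum principle for finitely supported measures (Proposition~\ref{prop:converse}).

\item On the line, this solves the problem for all concave profiles $\psi_1,\psi_2$ and all marginals (Theorem~\ref{thm:concave}). We compute the layers in several cases. In particular, we find the maximizer of the linear-exponential cost $|y-y'|e^{-\gamma|x-x'|}$ for every $\gamma>0$. Its behavior as $\gamma\to0$ and $\gamma\to\infty$ was studied in \cite[Appendix~C]{WZ1}.

\item For marginals with densities, the minimizer of $|x-x'|^p|y-y'|^q$ has a density if $p,q\le1$ and $(p,q)\ne(1,1)$. If $p,q\ge1$, every minimizer is singular (Theorem~\ref{thm:phase}).
\end{itemize}

These results go beyond \cite{WZ1,WZ2} in three respects. First, the marginals need no symmetry and need not live on the line. Second, the minimizer is constructed from the data, whereas the diamond results identify costs for which one fixed copula is optimal. Third, the regularity of minimizers is determined even where no formula is available. The convex profiles of \cite{WZ2} generally violate the maximum principle, so the optimality theorems of that paper are complementary to ours.

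Several ingredients come from earlier work. The reduction of a convex QOT problem to its first variation is used in \cite{WZ1,WZ2}, and our strict convexity argument follows \cite{Lyons} and \cite[Lemma~7]{WZ2}. The layers come from the constrained energy problem of Rakhmanov \cite{Rakhmanov} and Dragnev and Saff \cite{DS}; see \cite{Zorii,CDLO} for general and Riesz kernels. For the logarithmic kernel, representations by integrals of equilibrium measures of nested sets are due to Buyarov and Rakhmanov \cite{BR}, with a constrained version in \cite{BK}. Theorem~\ref{thm:layers} is a measure-theoretic form of that idea. To our knowledge, its use in a coupling problem is new.

Section~\ref{sec:setup} introduces the kernels, and Section~\ref{sec:layers} constructs the layers. Section~\ref{sec:main} states the QOT results and examples, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:end} concludes.

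\section{Setup and notation}\label{sec:setup}

Throughout, $\X$ and $\Y$ are Polish spaces. Measures on them are finite and Borel, and they are nonnegative unless called signed. We write $\tau(\phi)=\int\phi\,\dd\tau$ and use $0\cdot\infty=0$. On $\R$, $|E|$ is the Lebesgue measure of $E$, $B(x,r)=(x-r,x+r)$, $F_\mu^{-1}$ is the quantile function of $\mu$, and $\PP_p(\R)$ is the set of laws with a finite $p$-th absolute moment.

For a symmetric Borel kernel $k:\X^2\to[0,\infty]$, define the potential and the energy by
\[
 k\sigma(x)=\int k(x,x')\,\sigma(\dd x'),\qquad
 I_k(\sigma,\tau)=\int k\sigma\,\dd\tau,\qquad I_k(\sigma)=I_k(\sigma,\sigma).
\]
Let $\PP(k)$ be the set of probability measures $\mu$ with $I_k(\mu)<\infty$. We write $\Q_c(\cdot,\cdot)$ for the bilinear form associated with $\Q_c$. All this notation extends to signed measures when the integrals converge absolutely.

A \emph{feature family} consists of a $\sigma$-finite measure space $(Z,m)$ and a jointly measurable map $(z,x)\mapsto\phi_z(x)\in[0,1]$ with the following separation property: if a signed measure $\tau$ has total mass zero and $\tau(\phi_z)=0$ for $m$-a.e.\ $z$, then $\tau=0$. We call $k$ a \emph{similarity kernel}, respectively a \emph{distance kernel}, if for some feature family
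\[
 k(x,x')=\int\phi_z(x)\phi_z(x')\,m(\dd z),\quad\text{respectively}\quad
 k(x,x')=\frac12\int(\phi_z(x)-\phi_z(x'))^2\,m(\dd z)<\infty .
\]
Put $\eps=1$ for the first type and $\eps=-1$ for the second. If $\tau\neq0$ is signed with total mass zero and $I_k(|\tau|)<\infty$, then Fubini's theorem gives
\begin{equation}\label{eq:pd}
 \eps I_k(\tau)=\int\tau(\phi_z)^2\,m(\dd z)>0 .
\end{equation}

\begin{definition}
A kernel of either type is \emph{admissible} if it satisfies Frostman's maximum principle: for every measure $\sigma\ne0$ with $I_k(\sigma)<\infty$ and every $A\in\R$,
\begin{equation}\label{eq:mp}
 \eps(A-k\sigma)\ge0\quad\sigma\text{-a.e.}\qquad\Longrightarrow\qquad
 \eps(A-k\sigma)\ge0\quad\text{on }\X .
\end{equation}
\end{definition}

Let $\Psi$ be the class of continuous, concave, nondecreasing functions $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $\psi\not\equiv0$. The next proposition collects standard facts.

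\begin{proposition}\label{prop:kernels}
The following kernels are admissible.
\begin{enumerate}
\item The distance kernel $\psi(|x-x'|)$ on $\R$, for $\psi\in\Psi$. Here $\mu\in\PP(k)$ if and only if $\int\psi(|x|)\,\mu(\dd x)<\infty$.
\item Any ultrametric on a finite set, as a distance kernel.
\item The similarity kernel $|x-x'|^{-s}$ on $\R^d$, for $d\ge2$, $s>0$ and $d-2\le s<d$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $\psi(r)=\beta r+\int_{(0,\infty)}\min\{r,h\}\,\lambda(\dd h)$, where $\beta\ge0$ and $\lambda=-\psi''$. Use the features $\one_{(z,z+h]}$ with weight $\dd z\,\lambda(\dd h)$ and $\one_{(-\infty,z]}$ with weight $2\beta\,\dd z$. If $\tau$ annihilates almost all of them, then the right-continuous function $z\mapsto\tau((-\infty,z])$ is zero or periodic. It vanishes at $-\infty$, so $\tau=0$.

Subadditivity gives $|k(x_1,x')-k(x_2,x')|\le\psi(|x_1-x_2|)$. This yields the description of $\PP(k)$ and the continuity of $k\sigma$ when $I_k(\sigma)<\infty$. Thus $k\sigma\ge A$ $\sigma$-a.e.\ implies $k\sigma\ge A$ on $\operatorname{supp}\sigma$. The potential is concave on each bounded gap of the support. On each unbounded gap it is nondecreasing in the distance to the support. Hence $k\sigma\ge A$ on $\R$.

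(ii) Use the indicators of the distinct closed balls of radius $r$, with weight $\dd r$. For small $r$ these balls are singletons, which gives separation. If $x_0$ is a point of $\operatorname{supp}\sigma$ nearest to $x$, the ultrametric inequality gives $k(x_0,\cdot)\le k(x,\cdot)$ on $\operatorname{supp}\sigma$. So $k\sigma(x)\ge k\sigma(x_0)$.

(iii) Use the features $e^{-h|x-z|^2}$ with a constant multiple of the weight $h^{(d+s)/2-1}\,\dd z\,\dd h$. Separation follows by taking Fourier transforms. Property \eqref{eq:mp} for these kernels is \cite[Theorem~1.10]{Landkof}.
\end{proof}

\section{Equilibrium layers of a marginal}\label{sec:layers}

The following definition describes layers through their potentials, so that no regularity of the underlying sets is needed.

\begin{definition}
Let $\mu\in\PP(k)$, and let $(\omega_t)_{0<t<1}$ be a measurable family of probability measures with $\mu=\int_0^1\omega_t\,\dd t$. Put $\mu_t=\int_0^t\omega_s\,\dd s$. The family is a \emph{layer decomposition} of $\mu$, with measurable \emph{level function} $a:(0,1)\to[0,\infty)$, if for a.e.\ $t$ the function $u_t:=\eps(a(t)-k\omega_t)$ satisfies
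\begin{equation}\label{eq:layer}
 u_t\ge0\quad\mu\text{-a.e.},\qquad u_t=0\quad(\mu-\mu_t)\text{-a.e.}
\end{equation}
\end{definition}

Since $\int_0^1I_k(\omega_t,\mu)\,\dd t=I_k(\mu)$, we have $u_t\in L^1(\mu)$ for a.e.\ $t$.

\begin{theorem}\label{thm:layers}
Let $k$ be admissible and $\mu\in\PP(k)$. Then $\mu$ has a layer decomposition, and $(\omega_t,a(t))$ is unique for a.e.\ $t$. Moreover:
\begin{enumerate}
\item $\mu_t$ is the unique minimizer of $\eps I_k$ among measures $\sigma\le\mu$ of mass $t$;
\item $A_t:=\int_0^ta(s)\,\dd s$ is finite for $t<1$, and for $0\le s<t<1$,
\begin{equation}\label{eq:increment}
 \eps\bigl(A_t-A_s-k(\mu_t-\mu_s)\bigr)\ge0\quad\text{on }\X;
\end{equation}
\item $I_k(\omega_s,\omega_t)=a(\min\{s,t\})$ for a.e.\ $(s,t)$, and $\eps a$ has a nondecreasing version.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho$ be a measure of finite energy. Call a measure $\sigma\le\rho$ a \emph{shell} of $\rho$, with constant $A\in\R$, if $\eps(A-k\sigma)$ is nonnegative $\rho$-a.e.\ and zero $(\rho-\sigma)$-a.e.

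\smallskip\noindent\textbf{Step I: uniqueness of shells.}
Let $\sigma$ be a shell, and let $\sigma'\le\rho$ have the same mass. Since $\sigma'-\sigma=(\rho-\sigma)-(\rho-\sigma')$,
\[
 \eps I_k(\sigma')-\eps I_k(\sigma)
 =\eps I_k(\sigma'-\sigma)+2\int\eps(A-k\sigma)\,\dd(\rho-\sigma').
\]
By \eqref{eq:pd}, this is positive unless $\sigma'=\sigma$. So a shell is the unique minimizer of $\eps I_k$ among measures below $\rho$ with its mass. In particular, there is at most one shell of each mass.

\smallskip\noindent\textbf{Step II: existence of shells.}
Fix $0<h<\rho(\X)$. The functions $0\le\theta\le1$ with $\int\theta\,\dd\rho=h$ form a weakly compact subset of $L^2(\rho)$. The map $\theta\mapsto I_k(\theta\rho)$ is weakly continuous on this set, because $k$ is a limit in $L^1(\rho\otimes\rho)$ of finite sums of products of bounded functions. Let $\sigma=\theta\rho$ minimize $\eps I_k$ there.

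By the first-order condition, $\sigma$ also minimizes $\sigma'\mapsto\int\eps k\sigma\,\dd\sigma'$ on the same set. Hence
\[
 \operatorname*{ess\,sup}_{\sigma}\,\eps k\sigma\le\operatorname*{ess\,inf}_{\rho-\sigma}\,\eps k\sigma,
\]
since otherwise moving a small amount of mass would lower this linear functional. Both measures are nonzero and $k\sigma$ is finite $\rho$-a.e., so some real number $\eps A$ lies between the two sides. By \eqref{eq:mp}, $\eps k\sigma\le\eps A$ everywhere. Therefore $k\sigma=A$ holds $(\rho-\sigma)$-a.e., and $\sigma$ is a shell.

\smallskip\noindent\textbf{Step III: shells are nested.}
For $0<t<1$, define $\mu_t$ as the shell of $\mu$ of mass $t$ and $A_t$ as its constant. The constant is unique because $\mu-\mu_t\ne0$. Put $\mu_0=0$, $A_0=0$ and $\mu_1=\mu$.

For $0\le s<t<1$, let $\sigma$ be the shell of $\mu-\mu_s$ of mass $t-s$, with constant $A'$. By Step II, both $\eps(A_s-k\mu_s)$ and $\eps(A'-k\sigma)$ are nonnegative everywhere. Both vanish $(\mu-\mu_s-\sigma)$-a.e. Thus $\mu_s+\sigma$ is a shell of $\mu$. Step I gives $\mu_t=\mu_s+\sigma$ and $A_t=A_s+A'$. This proves $\mu_s\le\mu_t$ and \eqref{eq:increment}.

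\smallskip\noindent\textbf{Step IV: differentiation.}
The densities $\dd\mu_t/\dd\mu$, for rational $t$, are nondecreasing in $t$ at $\mu$-a.e.\ point. Use their right-continuous regularizations as conditional distribution functions. As $t\mapsto\mu_t$ is continuous in total variation, we obtain a probability measure $\Lambda$ on $[0,1]\times\X$ with $\Lambda([0,t]\times\cdot)=\mu_t$ for all $t$. Its first marginal is uniform, so disintegration gives probability measures $\omega_s$ with $\mu_t=\int_0^t\omega_s\,\dd s$.

For $t\le r<1$ we have $k\mu_t=A_t$ $(\mu-\mu_r)$-a.e., and so
\begin{equation}\label{eq:A}
 (1-r)A_t=\int_0^tI_k(\omega_s,\mu-\mu_r)\,\dd s .
\end{equation}
Hence $A_t=\int_0^ta(s)\,\dd s$ for some $a\ge0$. At each $x$ with $k\mu(x)<\infty$, \eqref{eq:increment} gives $u_t(x)\ge0$ for a.e.\ $t$. Fubini's theorem yields the first part of \eqref{eq:layer}. Differentiating \eqref{eq:A} shows that, for a.e.\ $t$, we have $\int u_t\,\dd(\mu-\mu_r)=0$ for all rational $r\in(t,1)$. Letting $r\downarrow t$ gives the second part. This proves existence, (i) and (ii).

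\smallskip\noindent\textbf{Step V: uniqueness and (iii).}
Take any layer decomposition and $t<1$. For a.e.\ $s<t$, \eqref{eq:layer} gives $(1-t)a(s)=I_k(\omega_s,\mu-\mu_t)$, so $a$ is integrable on $(0,t)$. Integrating \eqref{eq:layer} shows that $\int_0^t\omega_s\,\dd s$ is a shell of $\mu$ with constant $\int_0^ta(s)\,\dd s$. Uniqueness now follows from Step I and the uniqueness of disintegration.

Finally, for a.e.\ pair $s<t$, \eqref{eq:layer} gives $u_s=0$ $\omega_t$-a.e.\ and $u_t\ge0$ $\omega_s$-a.e. Therefore $\eps a(s)=\eps I_k(\omega_s,\omega_t)\le\eps a(t)$, which proves (iii).
\end{proof}

\begin{remark}\label{rem:recognize}
Suppose that $\mu=\int_0^1\omega_t\,\dd t\in\PP(k)$, and that there are Borel sets $K_t$, decreasing in $t$, such that $\omega_t(K_t)=\omega_t(\X)=1$ and $k\omega_t$ is a finite constant on $K_t$. Then \eqref{eq:mp} implies \eqref{eq:layer}, so $(\omega_t)$ is the layer decomposition. All our examples are verified in this way.
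\end{remark}

\begin{remark}\label{rem:finite}
Let $k$ be a finite-valued kernel of either type, and let $F\ne\varnothing$ be finite. By \eqref{eq:pd}, there is a unique signed measure $w_F$ of mass one on $F$ that minimizes $\eps I_k$. It is characterized by the linear condition that $kw_F$ is constant on $F$. If $k$ is admissible, then $w_F\ge0$. Indeed, a probability measure $w$ on $F$ minimizing $\eps I_k$ satisfies $\eps kw\ge\eps I_k(w)$ on $F$, with equality on its support, and \eqref{eq:mp} forces equality on all of $F$.

The layers of a measure with $n$ atoms are therefore found by solving at most $n$ linear systems. Let $F$ be the current support, subtract the largest multiple of $w_F$ that leaves a nonnegative measure, and repeat.
\end{remark}

\section{Equilibrium transport in QOT}\label{sec:main}

We first give the general solution, then specialize to concave profiles on the line, and finally study the regularity of minimizers for power costs.

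\subsection{The solution for arbitrary marginals}\label{41}

Given admissible kernels $k$ on $\X$ and $l$ on $\Y$, let $(\omega_t,a(t),u_t)$ be the objects associated with $(k,\mu)$ in Section~\ref{sec:layers}. Let $(\eta_t,b(t),v_t)$ be those associated with $(l,\nu)$. The equilibrium transport $\pieq\in\Pi(\mu,\nu)$ is defined by \eqref{eq:pieq}.

\begin{theorem}\label{thm:main}
Let $k,l$ be admissible kernels of the same type, $\mu\in\PP(k)$, $\nu\in\PP(l)$, and $c(x,y,x',y')=k(x,x')l(y,y')$. Then $\pieq$ is the unique minimizer of $\Q_c$ over $\Pi(\mu,\nu)$, and
\begin{equation}\label{eq:value}
 \Q_c(\pieq)=2\int_0^1\!\!\int_0^{1-s}a(s)b(t)\,\dd t\,\dd s<\infty .
\end{equation}
For every $\pi\in\Pi(\mu,\nu)$ of finite cost,
\begin{equation}\label{eq:gap}
 \Q_c(\pi)-\Q_c(\pieq)=\Q_c(\pi-\pieq)+2\int_0^1\!\!\int u_t(x)v_{1-t}(y)\,\dd\pi(x,y)\,\dd t .
\end{equation}
Both terms on the right are nonnegative, and the first vanishes only when $\pi=\pieq$.
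\end{theorem}

The mechanism is as follows. Up to marginal terms, the first variation at $\pieq$ is an integral of the nonnegative products $u_t(x)v_{1-t}(y)$. The first factor vanishes on the layers of $\mu$ after time $t$, and the second on the layers of $\nu$ after time $1-t$. Pairing the layers in reverse order makes all these products vanish at once.

By Remark~\ref{rem:finite}, if the marginals have $n$ and $n'$ atoms, the minimizer is a mixture of at most $n+n'-1$ product measures. For two discrete metrics, the problem reduces to minimizing $\sum_{i,j}\pi_{ij}^2$ over a transportation polytope, a case solved in \cite{CR}. The next example is multidimensional.

\begin{example}\label{ex:coulomb}
Let $d,d'\ge3$ and $c=|x-x'|^{2-d}|y-y'|^{2-d'}$, with $x\in\R^d$ and $y\in\R^{d'}$. Let $\mu=\law(RM\Theta)$ and $\nu=\law(SN\Theta')$ be elliptical laws of finite energy. Here $M,N$ are invertible matrices, $\Theta,\Theta'$ are uniform on the unit spheres, and the radii $R,S>0$ are independent of the directions. The unique minimizer is $\law(RM\Theta,SN\Theta')$, where $(R,S)$ is antimonotone and $(R,S),\Theta,\Theta'$ are independent. This covers all pairs of centered nondegenerate Gaussian laws.
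\end{example}

The maximum principle is needed even when the second marginal has only two atoms.

\begin{proposition}\label{prop:converse}
Let $k$ be a finite-valued similarity or distance kernel. On $\Y=\{0,1\}$, let $l=\one_{\{y=y'\}}$ or $l=\one_{\{y\ne y'\}}$, respectively. Suppose that, for every finitely supported $\mu$ and every $\nu$, the cost $c=kl$ has a minimizer of the form \eqref{eq:pieq}, where $(\eta_t)$ are the layers of $\nu$ and $(\omega_t)$ is any measurable family of probability measures. Then $k$ satisfies \eqref{eq:mp} for all finitely supported $\sigma\ne0$.
\end{proposition}

On a finite space, admissibility is thus necessary and sufficient for the formula. For $1<p<2$, the kernel $|x-x'|^p$ is not admissible: the potential of $\delta_{-1}+\delta_1$ is $2^p$ on its support and $2$ at the origin.

\subsection{Concave product costs on the line}\label{42}

\begin{theorem}\label{thm:concave}
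Let $\psi_1,\psi_2\in\Psi$ and $c=\psi_1(|x-x'|)\psi_2(|y-y'|)$. Let $\mu,\nu$ be probability measures on $\R$, neither of which is a point mass. If
\begin{equation}\label{eq:moments}
 \int\psi_1(|x|)\,\mu(\dd x)<\infty\qquad\text{and}\qquad\int\psi_2(|y|)\,\nu(\dd y)<\infty,
\end{equation}
then $\pieq$ is the unique minimizer of $\Q_c$, with value \eqref{eq:value}. Otherwise, every coupling has infinite cost.
\end{theorem}

Terms that depend only on $(x,x')$ or only on $(y,y')$ are fixed by the marginals. Hence, for $0<q\le1$ and $\mu,\nu\in\PP_{2q}(\R)$, the theorem also identifies the unique maximizer of the Gromov--Wasserstein cost $(|x-x'|^q-|y-y'|^q)^2$.

For $\psi(r)=r$, Remark~\ref{rem:recognize} shows that the layers are
\begin{equation}\label{eq:quantile}
 \omega_t=\tfrac12\delta_{F_\mu^{-1}(t/2)}+\tfrac12\delta_{F_\mu^{-1}(1-t/2)} .
\end{equation}
Using this for both marginals recovers \cite[Theorem~11]{WZ1}. We next compute the layers for two nonlinear families.

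\begin{example}\label{ex:power}
Let $0<p,q\le1$ and $c=|x-x'|^p|y-y'|^q$. For $p<1$, let $\Theta_p$ have density proportional to $(1-x^2)^{-(1+p)/2}$ on $(-1,1)$, and let $\Theta_1$ be a fair sign. Every symmetric unimodal law has the form $\law(R\Theta_p)$, with $R\ge0$ independent of $\Theta_p$. If $\mu=\law(R\Theta_p)\in\PP_p(\R)$ and $\nu=\law(S\Theta_q)\in\PP_q(\R)$, the unique minimizer is
\[
 \pieq=\law(R\Theta_p,\,S\Theta_q'),
\]
where $(R,S)$ is antimonotone, $\Theta_q'$ is a copy of $\Theta_q$, and $(R,S),\Theta_p,\Theta_q'$ are independent.
\begin{enumerate}
\item For standard normal marginals, $R^2$ and $S^2$ are chi-squared with $2-p$ and $2-q$ degrees of freedom.
\item For $\mu=\U[-1,1]$, we have $R^2\sim\mathrm{Beta}(1-p/2,(1+p)/2)$.
\item If $\mu=\nu=\U[-1,1]$ and $p+q=1$, the minimizer is the circular copula of \cite{PW}, with density $(2\pi)^{-1}(1-x^2-y^2)^{-1/2}$ on the unit disk.
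\end{enumerate}
\end{example}

\begin{example}\label{ex:exp}
Let $\gamma>0$, let $\mu$ be any law on $\R$, and let $\nu\in\PP_1(\R)$. The unique \emph{maximizer} for the cost $|y-y'|e^{-\gamma|x-x'|}$ is the equilibrium transport for $\psi_1(r)=1-e^{-\gamma r}$ and $\psi_2(r)=r$. The layers of $\nu$ are given by \eqref{eq:quantile}.

Suppose that $\mu$ has a bounded unimodal density $f$, not necessarily symmetric. Put
\[
 G_-(x)=\int_{-\infty}^xe^{-\gamma(x-z)}f(z)\,\dd z,\qquad
 G_+(x)=\int_x^\infty e^{-\gamma(z-x)}f(z)\,\dd z,\qquad H=\min\{G_-,G_+\}.
\]
For $0<\theta<\max H$, the set $\{H\ge\theta\}$ is an interval $[\alpha_\theta,\beta_\theta]$. The layers of $\mu$ are
\[
 \omega_{t(\theta)}=\frac{\delta_{\alpha_\theta}+\delta_{\beta_\theta}+\gamma\one_{[\alpha_\theta,\beta_\theta]}(x)\,\dd x}{2+\gamma(\beta_\theta-\alpha_\theta)},
 \qquad t(\theta)=\int_0^\theta\bigl(2+\gamma(\beta_h-\alpha_h)\bigr)\,\dd h .
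\]
For $\mu=\nu=\U[-1,1]$, the support of the maximizer is $\{|y|\le1-|x|e^{-\gamma(1-|x|)}\}$.
\end{example}

\subsection{A phase transition for rectangular power costs}\label{43}

The diamond transport lives on a curve, while the minimizer in Example~\ref{ex:power}(iii) has a density. The next theorem shows that this contrast does not depend on the shape of the marginals.

\begin{theorem}\label{thm:phase}
Let $p,q>0$ and $c=|x-x'|^p|y-y'|^q$. Let $\mu\in\PP_p(\R)$ and $\nu\in\PP_q(\R)$ be absolutely continuous.
\begin{enumerate}
\item If $p,q\le1$ and $(p,q)\ne(1,1)$, the unique minimizer is absolutely continuous on $\R^2$.
\item If $p,q\ge1$, the support of every minimizer is $\mu\otimes\nu$-null. In particular, every minimizer is singular with respect to Lebesgue measure.
\end{enumerate}
\end{theorem}

No regularity of the densities is assumed, so the layers in (i) may live on very irregular sets. Part (ii) also covers exponents above $2$, since its proof does not use convexity of $\Q_c$.

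\section{Proofs of results in Section~\ref{sec:main}}\label{sec:proofs}

\subsection{Proof of results in Section~\ref{41}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step I: the first variation.}
Put $\nu_t=\int_0^t\eta_s\,\dd s$. Fix $t$ such that $u_t\in L^1(\mu)$, $v_{1-t}\in L^1(\nu)$, and \eqref{eq:layer} holds for both functions. Almost every $t$ has these properties. Split
\[
 \pieq=\int_t^1\omega_s\otimes\eta_{1-s}\,\dd s+\int_0^t\omega_s\otimes\eta_{1-s}\,\dd s .
\]
The first summand has $x$-marginal $\mu-\mu_t$, under which $u_t=0$ a.e. The second has $y$-marginal $\nu-\nu_{1-t}$, under which $v_{1-t}=0$ a.e. Thus
\begin{equation}\label{eq:zero}
 u_t(x)v_{1-t}(y)=0\qquad\pieq\text{-a.e.}
\end{equation}

For $\pi\in\Pi(\mu,\nu)$, set $J_t(\pi)=\int k\omega_t(x)\,l\eta_{1-t}(y)\,\dd\pi\in[0,\infty]$. The two kernels have the same sign $\eps$, so $\pi$-a.e.
\[
 k\omega_t(x)\,l\eta_{1-t}(y)=u_t(x)v_{1-t}(y)+b(1-t)\,k\omega_t(x)+a(t)\,l\eta_{1-t}(y)-a(t)b(1-t).
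\]
The first term on the right is nonnegative $\pi$-a.e. The others are integrable, and their integrals do not depend on $\pi$. By \eqref{eq:zero}, $J_t(\pi)=J_t(\pieq)+\int u_tv_{1-t}\,\dd\pi$. Integrating in $t$ and using Tonelli's theorem gives, in $[0,\infty]$,
\begin{equation}\label{eq:first}
 \Q_c(\pi,\pieq)=\Q_c(\pieq)+\int_0^1\!\!\int u_t(x)v_{1-t}(y)\,\dd\pi\,\dd t .
\end{equation}

\smallskip\noindent\textbf{Step II: the value.}
By Theorem~\ref{thm:layers}(iii),
\[
 \Q_c(\pieq)=\int_0^1\!\!\int_0^1I_k(\omega_s,\omega_t)\,I_l(\eta_{1-s},\eta_{1-t})\,\dd s\,\dd t
 =2\iint_{0<s<t<1}a(s)b(1-t)\,\dd s\,\dd t,
\]
which is the formula in \eqref{eq:value}. For distance kernels, $a$ and $b$ are nonincreasing and integrable near zero, so the value is finite. For similarity kernels they are nondecreasing. In \eqref{eq:value}, either $s\le1/2$ or $t\le1/2$. Since $I_k(\mu)=2\int_0^1(1-s)a(s)\,\dd s$, and likewise for $\nu$, the value is at most $b(1/2)I_k(\mu)+a(1/2)I_l(\nu)<\infty$.

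\smallskip\noindent\textbf{Step III: integrability.}
Let $\Q_c(\pi)<\infty$. We claim that $\Q_c(\pi,\pieq)<\infty$. Denote the feature families of $k$ and $l$ by $(\phi_z,m)$ and $(\chi_w,m')$. For similarity kernels, the claim follows from the Cauchy--Schwarz inequality, because
\[
 \Q_c(\pi,\pi')=\iint\pi(\phi_z\otimes\chi_w)\,\pi'(\phi_z\otimes\chi_w)\,m(\dd z)\,m'(\dd w).
\]

For distance kernels, $\sqrt k$ satisfies the triangle inequality, so
\begin{equation}\label{eq:triangle}
 k(x,x')\le2k(x,x_0)+2k(x',x_0),
\end{equation}
and similarly for $l$. Finite energy therefore gives $k(\cdot,x_0)\in L^1(\mu)$ and $l(\cdot,y_0)\in L^1(\nu)$ for all $x_0,y_0$. Since $\Q_c(\pi)<\infty$, the function $k(x,x_0)l(y,y_0)$ is $\pi$-integrable for some $(x_0,y_0)$, and then for every $(x_0,y_0)$ by \eqref{eq:triangle}. The same holds for $\pieq$. Multiplying \eqref{eq:triangle} by its analogue for $l$ now bounds $c$ by a $\pi\otimes\pieq$-integrable function.

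Thus $c$ is integrable with respect to $(\pi+\pieq)^{\otimes2}$. Expanding $\Q_c(\pi-\pieq)$ and using \eqref{eq:first} proves \eqref{eq:gap}.

\smallskip\noindent\textbf{Step IV: strict positivity.}
Let $\sigma=\pi-\pieq$. By Step III and Fubini's theorem,
\[
 \Q_c(\sigma)=\iint\sigma(\phi_z\otimes\chi_w)^2\,m(\dd z)\,m'(\dd w)\ge0 .
\]
This is immediate for similarity kernels. For distance kernels, expand
\[
 \tfrac14(\phi_z(x)-\phi_z(x'))^2(\chi_w(y)-\chi_w(y'))^2 .
\]
Both marginals of $\sigma$ vanish, so only the term $\phi_z(x)\chi_w(y)\phi_z(x')\chi_w(y')$ contributes.

Suppose that $\Q_c(\sigma)=0$. For $m'$-a.e.\ $w$, the signed measure $E\mapsto\int_{E\times\Y}\chi_w\,\dd\sigma$ has mass zero and annihilates $m$-a.e.\ $\phi_z$, so it is zero. Consequently, for every Borel $E\subseteq\X$, the signed measure $\sigma(E\times\cdot)$ has mass zero and annihilates $m'$-a.e.\ $\chi_w$. It is therefore zero as well, and $\sigma=0$. Optimality and uniqueness follow from \eqref{eq:gap}.
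\end{proof}

\begin{proof}[Proof of Example~\ref{ex:coulomb}]
By Newton's homoeoid theorem (see \cite{Kellogg}), the Newtonian potential of $\law(rM\Theta)$ is constant on the solid ellipsoid $\{|M^{-1}x|\le r\}$. By Remark~\ref{rem:recognize}, the layers of $\mu$ are these measures with $r=F_{\law(R)}^{-1}(1-t)$. The same applies to $\nu$. Now use Proposition~\ref{prop:kernels}(iii) and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $w_F$ be as in Remark~\ref{rem:finite} and put $e_F=\eps I_k(w_F)$, so that $\eps kw_F=e_F$ on $F$.

We first show that $w_F\ge0$. Take $\mu$ uniform on $F$ and $\nu(\{0\})=(1+h)/2$, with $0<h<1$. Couplings correspond to signed measures $\tau=\pi(\cdot\times\{0\})-\pi(\cdot\times\{1\})$ of mass $h$ with $|\tau|\le\mu$, and
\[
 \Q_c(\pi)=\tfrac12I_k(\mu)+\tfrac12\eps I_k(\tau).
\]
For small $h$, the measure $hw_F$ is feasible and is therefore the unique optimal $\tau$. The layer $\eta_{1-t}$ is $\delta_0$ for $t<h$ and is uniform for $t>h$. So the hypothesis gives $hw_F=\int_0^h\omega_t\,\dd t\ge0$.

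Next, let $x\notin F$ and $F'=F\cup\{x\}$. Then
\[
 e_F\ge e_{F'}=\eps I_k(w_F,w_{F'})=e_F+w_{F'}(\{x\})\bigl(\eps kw_F(x)-e_F\bigr).
\]
If $w_{F'}(\{x\})>0$, this gives $\eps kw_F(x)\le e_F$. Otherwise $w_{F'}=w_F$ and $\eps kw_F(x)=e_F$. Thus $\eps kw_F\le e_F$ on $\X$.

The subtraction procedure of Remark~\ref{rem:finite} writes any finitely supported $\sigma\ne0$ as $\sum_{j=1}^n\lambda_jw_{F_j}$, with $\lambda_j>0$ and $\operatorname{supp}\sigma=F_1\supset\dots\supset F_n\ne\varnothing$. Then $\eps k\sigma\le\sum_j\lambda_je_{F_j}$ everywhere, with equality on $F_n$. Hence $\eps k\sigma$ attains its maximum at an atom of $\sigma$, which proves \eqref{eq:mp}.
\end{proof}

\subsection{Proof of results in Section~\ref{42}}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Under \eqref{eq:moments}, apply Proposition~\ref{prop:kernels}(i) and Theorem~\ref{thm:main}. Otherwise, suppose without loss of generality that the first integral in \eqref{eq:moments} is infinite, and let $\pi\in\Pi(\mu,\nu)$. As $\nu$ is not a point mass, there are $L,\delta,\kappa>0$ and two subsets of $[-L,L]\times\R$, each of $\pi$-mass at least $\kappa$, whose $y$-projections are at distance at least $2\delta$. Every $y$ is at distance at least $\delta$ from one of these projections. By subadditivity of $\psi_1$,
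\[
 \int c(x,y,x',y')\,\dd\pi(x',y')\ge\kappa\,\psi_2(\delta)\bigl(\psi_1(|x|)-\psi_1(L)\bigr)_+ .
\]
Since $\psi_2(\delta)>0$, integration gives $\Q_c(\pi)=\infty$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:power}]
For $0<p<1$ we use the classical identity (see \cite{PS})
\[
 \int_{-1}^1|x-z|^p(1-z^2)^{-(1+p)/2}\,\dd z=\frac{\pi}{\cos(\pi p/2)},\qquad|x|\le1 .
\]
It shows that $\law(r\Theta_p)$ has constant potential on $[-r,r]$, which is also clear for $p=1$. Remark~\ref{rem:recognize} and Theorem~\ref{thm:main} give the stated minimizer.

For $p<1$ we have $\Theta_p^2\sim\mathrm{Beta}(1/2,(1-p)/2)$. Items (i) and (ii) follow from the rules for products of independent variables,
\[
 \mathrm{Beta}(\alpha,\beta)\cdot\mathrm{Gamma}(\alpha+\beta)=\mathrm{Gamma}(\alpha),\qquad
 \mathrm{Beta}(\alpha,\beta)\cdot\mathrm{Beta}(\alpha+\beta,\zeta)=\mathrm{Beta}(\alpha,\beta+\zeta).
\]
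Both items are immediate for $p=1$. By Khinchine's theorem, a symmetric unimodal law is a scale mixture of $\U[-1,1]$. By (ii), it is then a scale mixture of $\law(\Theta_p)$.

In (iii), $R^2\sim\mathrm{Beta}(1-p/2,1-q/2)$, and antimonotonicity gives $S^2=1-R^2$. Let $\Gamma_1,\dots,\Gamma_4$ be independent gamma variables with shapes $1/2$, $(1-p)/2$, $1/2$, $(1-q)/2$. Under $\pieq$, the pair $(X^2,Y^2)$ has the law of $(\Gamma_1,\Gamma_3)/\sum_i\Gamma_i$, which is Dirichlet with parameters $(1/2,1/2,1/2)$. The signs are independent and fair, and a change of variables gives the density.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:exp}]
The first claim follows from Theorem~\ref{thm:main}, because the integral of $|y-y'|$ is fixed by $\nu$.

The functions $G_\pm$ are Lipschitz and vanish at $\pm\infty$. They satisfy $G_-'=f-\gamma G_-$ and $G_+'=\gamma G_+-f$ a.e. To the left of a mode of $f$, we have $\gamma G_-\le f$, so $G_-'\ge0$. To its right, the distributional derivative of $e^{\gamma x}G_-'$ is $e^{\gamma x}\,\dd f\le0$. Hence $G_-$ is unimodal. By reflection, $G_+$ is unimodal and $\gamma G_+\le f$ to the right of the mode.

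It follows that the superlevel sets of $H$ are intervals, that $\gamma H\le f$ a.e., and that $f=|H'|+\gamma H$ a.e. Decomposing both terms by the level of $H$ gives
\[
 \mu=\int_0^{\max H}\bigl(\delta_{\alpha_\theta}+\delta_{\beta_\theta}+\gamma\one_{[\alpha_\theta,\beta_\theta]}(x)\,\dd x\bigr)\,\dd\theta .
\]
For every $z\in[\alpha_\theta,\beta_\theta]$, the integral of $e^{-\gamma|z-\cdot|}$ against the measure in parentheses equals $2$. So Remark~\ref{rem:recognize} applies.

In the uniform case, $H(x)=(1-e^{-\gamma(1-|x|)})/(2\gamma)$ on $[-1,1]$. The layer on $[-r,r]$ has time $t=1-re^{-\gamma(1-r)}$ and is paired with $\eta_{1-t}=(\delta_{-t}+\delta_t)/2$. This gives the support.
\end{proof}

\subsection{Proof of results in Section~\ref{43}}

A set $E\subseteq\R$ has \emph{density zero} at $x$ if $|E\cap B(x,r)|/r\to0$ as $r\downarrow0$. The first lemma confines the singular part of a layer to points of density zero. The second shows that such points form a null set even when collected over an uncountable nested family.

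\begin{lemma}\label{lem:thin}
Let $0<p<1$, $\omega\in\PP_p(\R)$ and $a\in\R$. Suppose that $u(x):=\int|x-x'|^p\,\omega(\dd x')-a$ is nonnegative on $\R$. Then $F=\{u=0\}$ has density zero at almost every point with respect to the singular part of $\omega$.
\end{lemma}

\begin{proof}
Consider the even continuous function
\[
 g(x)=\int_1^\infty\bigl(|x+h|^p+|x-h|^p-2|x|^p\bigr)h^{-2-p}\,\dd h .
\]
The expression in parentheses is at most $2h^p$ in absolute value. For $x>0$, the substitution $v=x/h$ gives
\[
 g(x)=\frac1x\int_0^x\bigl((1+v)^p+|1-v|^p-2v^p\bigr)\,\dd v .
\]
For $x\ge1$ this equals
\[
 \frac{(x+1)^{1+p}+(x-1)^{1+p}-2x^{1+p}}{(1+p)x},
\]
which is positive by convexity and is $O(x^{p-2})$. On $[0,1]$ the integrand decreases in $v$, so $g\ge g(1)>0$ there. Thus $0<g(x)\le C_0(1+|x|)^{p-2}$ on $\R$, and this majorant is integrable because $p<1$.

Put $g_r(x)=r^{-1}g(x/r)$. For $z\in F$, scaling and Fubini's theorem give
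\[
 (g_r*\omega)(z)=\int_r^\infty\bigl(u(z+h)+u(z-h)\bigr)h^{-2-p}\,\dd h .
\]
Since $u\ge0$, this is nonincreasing in $r$. Let $w$ be the density of the absolutely continuous part $\omega_{\rm ac}$ of $\omega$. As $g$ has an integrable, radially decreasing majorant, $(g_r*\omega)(z)\to\|g\|_1w(z)$ as $r\downarrow0$ for Lebesgue-a.e.\ $z$; see \cite[Chapter~III]{Stein}. Hence, for a.e.\ $z\in F$ and all $r>0$, we have $(g_r*\omega)(z)\le\|g\|_1w(z)$, and so
\[
 \omega(B(z,2r))\le Cr\,w(z),\qquad C=\|g\|_1\big/\min_{[-2,2]}g .
\]
If $z\in B(x,r)$, then $B(x,r)\subseteq B(z,2r)$. Integrating over $z\in F\cap B(x,r)$ yields, for $x\in\operatorname{supp}\omega$,
\[
 \frac{|F\cap B(x,r)|}{r}\le C\,\frac{\omega_{\rm ac}(B(x,r))}{\omega(B(x,r))}.
\]
By the Besicovitch differentiation theorem, the right side tends to zero at almost every $x$ with respect to the singular part of $\omega$.
\end{proof}

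\begin{lemma}\label{lem:null}
Let $T:\R\to\R$ be Borel. The set $N$ of points $x$ at which $\{T\ge T(x)\}$ has density zero is contained in a Lebesgue-null Borel set.
\end{lemma}

\begin{proof}
The set $N$ is covered by the Borel sets
\[
 E_n=\bigl\{x:\ |\{T\ge T(x)\}\cap B(x,r)|\le r/4\text{ for all }0<r\le1/n\bigr\}.
\]
Suppose that $|E_n|>0$. By the Lebesgue density theorem, there is an open interval $J$ of length $r\le1/n$ such that $E=E_n\cap J$ has $|E|>r/2$. By symmetry, the set $\{(x,z)\in E^2:T(z)\ge T(x)\}$ has area at least $|E|^2/2>|E|r/4$. By the definition of $E_n$, its area is at most $|E|r/4$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
\textbf{Step I: almost every layer has a density.}
In (i) we may assume $p<1$. Let $k=|x-x'|^p$, so that $u_t=k\omega_t-a(t)$. By \eqref{eq:increment}, the function
\[
 V_t(x):=k\mu_t(x)-A_t=\int_0^tu_s(x)\,\dd s,\qquad0\le t<1,
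\]
is nondecreasing in $t$ for every $x$. It is also continuous in each variable. Put $T(x)=\sup\{t\in[0,1):V_t(x)=0\}$. The sets $K_t:=\{T\ge t\}=\{V_t=0\}$ are closed, so $T$ is Borel. For a.e.\ $t$, the following three statements hold.
\begin{itemize}
\item We have $\omega_t\in\PP_p(\R)$ and $u_t\ge0$ on $\R$. Indeed, for each rational $x$ we have $u_t(x)\ge0$ for a.e.\ $t$, and $u_t$ is continuous when $\omega_t\in\PP_p(\R)$.
\item We have $u_t=0$ Lebesgue-a.e.\ on $K_t$. This follows from Fubini's theorem, since for each $x$ we have $u_t(x)=0$ for a.e.\ $t\le T(x)$.
\item We have $\omega_t(K_t)=1$. Indeed, $\mu-\mu_s$ is concentrated on $K_s$ because $\mu_s$ is a shell. So for a.e.\ $t$, $\omega_t(K_s)=1$ for all rational $s\in(0,t)$, and $K_t$ is the intersection of these sets.
\end{itemize}
For such $t$, Lemma~\ref{lem:thin} shows that the singular part of $\omega_t$ is concentrated on points $x\in K_t$ at which $K_t$ has density zero. At these points $\{T\ge T(x)\}\subseteq K_t$, so they belong to the set $N$ of Lemma~\ref{lem:null}. Let $N'\supseteq N$ be a null Borel set. Then $\int_0^1\omega_t(N')\,\dd t=\mu(N')=0$. Hence $\omega_t$ is absolutely continuous for a.e.\ $t$.

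\smallskip\noindent\textbf{Step II: proof of (i).}
By Theorem~\ref{thm:concave}, the unique minimizer is $\pieq$. Let $E\subseteq\R^2$ be a null Borel set. The set $D$ of those $y$ for which the section $\{x:(x,y)\in E\}$ has positive length is Lebesgue-null. Thus $\nu(D)=0$, and $\eta_{1-t}(D)=0$ for a.e.\ $t$. By Step I, $(\omega_t\otimes\eta_{1-t})(E)=0$ for a.e.\ $t$. So $\pieq(E)=0$.

\smallskip\noindent\textbf{Step III: for $p,q\ge1$, the support contains no $3\times3$ grid.}
Let $\pi$ be a minimizer, with support $\Sigma$. Since $\Q_c(\pi)\le\Q_c(\mu\otimes\nu)<\infty$, the function $|x-x_0|^p|y-y_0|^q$ is $\pi$-integrable for some $(x_0,y_0)$. Together with the marginal moments, this makes $(1+|x|^p)(1+|y|^q)$ integrable. Hence
\[
 \tilde c(x,y)=\int|x-x'|^p|y-y'|^q\,\dd\pi(x',y')
\]
is finite and continuous. For any two points $(x_1,y_1),(x_2,y_2)\in\Sigma$,
\begin{equation}\label{eq:swap}
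 \tilde c(x_1,y_1)+\tilde c(x_2,y_2)\le\tilde c(x_1,y_2)+\tilde c(x_2,y_1).
\end{equation}
If not, let $\pi^1,\pi^2$ be the normalized restrictions of $\pi$ to small disjoint neighborhoods of the two points, with marginals $\mu^i,\nu^i$. The signed measure $\sigma=\mu^1\otimes\nu^2+\mu^2\otimes\nu^1-\pi^1-\pi^2$ then satisfies $\int\tilde c\,\dd\sigma<0$. For small $\delta>0$, the measure $\pi+\delta\sigma$ is a coupling with cost $\Q_c(\pi)+2\delta\int\tilde c\,\dd\sigma+O(\delta^2)$, which contradicts minimality.

Suppose that $\Sigma$ contains $\{x_1<x_2<x_3\}\times\{y_1<y_2<y_3\}$. Apply \eqref{eq:swap} to both diagonals of each rectangle in this grid. It follows that $\tilde c$ is, on the grid, a function of $x$ plus a function of $y$. Write $x_2=\lambda x_1+(1-\lambda)x_3$ and
\[
 D_1h=\lambda h(x_1)+(1-\lambda)h(x_3)-h(x_2),
\]
and define $D_2$ in the same way for the variable $y$. These functionals annihilate constants, so
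\[
 0=D_1D_2\tilde c=\int\bigl(D_1|\cdot-x'|^p\bigr)\bigl(D_2|\cdot-y'|^q\bigr)\,\dd\pi(x',y').
\]
The integrand is continuous, and it is nonnegative because $p,q\ge1$. It is strictly positive at $(x',y')=(x_2,y_2)\in\Sigma$. So the integral is positive, a contradiction.

\smallskip\noindent\textbf{Step IV: proof of (ii).}
Write $\Sigma_x$ and $\Sigma^y$ for the sections of $\Sigma$. If $(\mu\otimes\nu)(\Sigma)>0$, then
\[
 \int\nu(\Sigma_{x_1}\cap\Sigma_{x_2}\cap\Sigma_{x_3})\,\dd\mu^{\otimes3}=\int\mu(\Sigma^y)^3\,\nu(\dd y)>0 .
\]
As $\mu$ and $\nu$ are atomless, $\Sigma$ would contain a $3\times3$ grid. Hence $(\mu\otimes\nu)(\Sigma)=0$. If $f_\mu,f_\nu$ are the marginal densities, then $\pi$ is concentrated on the Lebesgue-null set $\Sigma\cap\{f_\mu(x)f_\nu(y)>0\}$.
\end{proof}

\section{Conclusion}\label{sec:end}

Under the maximum principle, a QOT problem with product cost separates into two problems, one for each marginal, and their solutions are joined by reversing the order of the layers. This explains why the cost $|x-x'||y-y'|$ can be solved without symmetry, and it extends the solution to all concave profiles and to Coulomb kernels. The same cost marks the transition between absolutely continuous and singular minimizers.

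Two cases are not settled here. For exponents above one and asymmetric marginals, we prove that minimizers are singular but give no formula for them. For mixed exponents $p<1<q$, neither part of Theorem~\ref{thm:phase} applies.

\end{document}
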